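# Convex Penalties Match Every Nonexpansive Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with a convex penalty is a nonexpansive function of the data. Many other estimators are nonexpansive without arising from any convex penalty, among them Lipschitz-constrained networks, compositions of shrinkage steps, and estimators regularized by monotone operators. Whether they can be substantially more accurate has been known only for linear maps. We show that under Gaussian noise they cannot. For every nonexpansive estimator there is a convex penalty whose risk is at most 166 times as large, at every signal and in every dimension. More generally, one convex penalty matches the best of countably many such estimators, with the logarithmic additive cost of nonconvex model selection. We extend the result to regression with arbitrary designs and to compressed sensing. It fails for every Lipschitz constant above one, and for families of estimators the leading constant cannot be below two.

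## 1. Introduction

We determine how much accuracy is lost by requiring a nonexpansive estimator to come from a convex penalty. We observe $y=x+\sigma Z$, where $x\in\mathbb R^n$ is an unknown signal, $Z$ is standard Gaussian, and $\sigma>0$ is known. A proper closed convex function $f$ defines the estimator

$$\operatorname{prox}_f(y)=\operatorname*{argmin}_{u}\ \tfrac12\|y-u\|^2+f(u). \tag{1.1}$$

This form covers lasso, group lasso, total variation and nuclear norm denoising, as well as convex constraints. We measure a general estimator $T:\mathbb R^n\to\mathbb R^n$ by its risk

$$R_\sigma(T,x)=\mathbb E\|T(x+\sigma Z)-x\|^2 .$$

Every estimator (1.1) is nonexpansive, that is, 1-Lipschitz. It is also a gradient map, which even a composition of two orthogonal projections usually is not. We ask two questions. Can a nonexpansive estimator beat every convex penalty by more than a constant factor? Can an oracle that picks the best of many such estimators do so? Both questions concern statistical power, and we do not address the cost of evaluating $f$.

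The first question comes from plug-and-play methods, which replace (1.1) by a general denoiser (Venkatakrishnan et al., 2013). Reehorst and Schniter (2019) observed that practical denoisers have nonsymmetric Jacobians. Pesquet et al. (2021) proposed learning monotone operators as a generalization of convex regularization, and Wei et al. (2024) moved to the larger class of pseudo-contractive denoisers. On the other hand, learned convex regularizers compete well with nonexpansive networks in experiments (Goujon et al., 2023). To our knowledge, the only general comparison of risks is the linear one of Cohen (1966): every linear estimator is dominated by a symmetric one with spectrum in $[0,1]$, which has the form (1.1).

The second question comes from model selection. Given prior weights $\pi_j$, selection and aggregation procedures compete with the $j$-th candidate at an additive cost of order $\sigma^2\log(1/\pi_j)$ (Birgé and Massart, 2001; Leung and Barron, 2006; Dalalyan and Salmon, 2012). These procedures are not of the form (1.1). Convex counterparts are available for particular structures, such as SLOPE for sparse vectors (Su and Candès, 2016). Limitations of convex penalties were proved by Oymak et al. (2015) and Celentano and Montanari (2022). Traonmilin et al. (2021) and Leong et al. (2022) studied optimal regularizers under geometric and likelihood criteria.

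In this paper we answer both questions negatively. We call $T$ *pseudo-contractive* if

$$\langle T(y)-T(y'),\,y-y'\rangle\le\|y-y'\|^2\quad\text{for all }y,y'.$$

Equivalently, the residual map $I-T$ is monotone. Every nonexpansive map has this property. The key idea is that monotonicity, although it only compares two points at a time, suffices for a packing argument in Gaussian space. Our contributions are as follows.

1. For any pseudo-contractive $T_1,T_2,\dots$ and weights $\pi_j>0$ with $\sum_j\pi_j\le1$, we prove that one convex $f$ satisfies
$$R_\sigma(\operatorname{prox}_f,x)\le\inf_j\Big\{166\,R_\sigma(T_j,x)+111\,\sigma^2\log\frac1{\pi_j}\Big\}\quad\text{for all }x\in\mathbb R^n. \tag{1.2}$$
For a single estimator there is no additive term.
2. For each finite prior we give an explicit estimator (1.1) that satisfies (1.2) on average, against all families at once.
3. We show that convex penalties match monotone operators in regression with any design, and in the Gaussian distance that governs compressed sensing.
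4. We show that the Lipschitz threshold one is sharp, and that 166 in (1.2) cannot be replaced by a number below two.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $Dh$ for the Jacobian of $h$. The standard Gaussian measure and its density are both denoted by $\gamma$, and $Z,Z'$ are independent with law $\gamma$. Estimators are measurable, logarithms are natural, and $R=R_1$.

## 2. Background: Proximal Maps and Gaussian Transport

Let $\mathcal P$ be the set of all maps (1.1). We use four standard facts.

**(F1)** A map belongs to $\mathcal P$ if and only if it is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Hence $\mathcal P$ is convex, closed under locally uniform limits, and invariant under $P\mapsto\sigma P(\cdot/\sigma)$.

**(F2)** Let $\nu=e^{-V}\gamma$ be a probability measure with $V$ smooth and convex. There is a gradient $B$ of a convex function such that $B(Z)\sim\nu$ (Brenier, 1991). The map $B$ is 1-Lipschitz (Caffarelli, 2000) and is a $C^1$ diffeomorphism of $\mathbb R^n$ (Cordero-Erausquin and Figalli, 2019). Thus $DB$ is symmetric positive definite, and
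$$e^{-V(B(z))}\,\gamma(B(z))\det DB(z)=\gamma(z).$$

**(F3)** A probability density $e^{-V}$ with $\nabla^2V\succeq\kappa I$, $\kappa>0$, has covariance at most $I/\kappa$ (Brascamp and Lieb, 1976).

**(F4)** If $h$ is $C^1$ and $h,Dh\in L^2(\gamma)$, then $\mathbb E\langle Z,h(Z)\rangle=\mathbb E\operatorname{div}h(Z)$. This is Stein's identity.

With these tools, we obtain the penalty in three steps.

1. Couple a prior with a Gaussian vector, and build a map in $\mathcal P$ whose risk is bounded by a transport cost.
2. Bound that cost by the risk of an arbitrary pseudo-contractive estimator.
3. Remove the prior by a separation argument.

## 3. Convex Penalties for Nonexpansive Estimators

There are two obstacles. First, a subdifferential must satisfy an inequality around every cycle of points, whereas a pseudo-contractive estimator provides inequalities only for pairs. Second, there is no inequality at all between two different candidates.

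We avoid the first obstacle by building the penalty from the prior alone, in §3.1. Each candidate then enters only through a test on pairs of signals, in §3.2. The outcome is an exponential inequality for each candidate separately. Such inequalities can be averaged over candidates, which removes the second obstacle in §3.3. Until Theorem 3 we take $\sigma=1$.

### 3.1. An Estimator for a Finite Prior

Let $\mu$ be a probability vector with positive entries on a finite set $S\subset\mathbb R^n$. For offsets $c\in\mathbb R^S$, define

$$\varphi(g)=\log\sum_{x\in S}e^{\frac23\langle x,g\rangle-c_x},\qquad p(x\mid g)=e^{\frac23\langle x,g\rangle-c_x-\varphi(g)}. \tag{3.1}$$

We choose $c$ to minimize $\mathbb E\varphi(Z)+\sum_x\mu_xc_x$. This function is unchanged when a constant is added to $c$, and it is at least $\sum_x\mu_x(c_x-\min c)$. A minimizer therefore exists, and stationarity gives

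$$\mathbb E\,p(x\mid Z)=\mu_x\qquad(x\in S).$$

This is the entropic optimal transport coupling of $\mu$ and $\gamma$ (see Genevay et al., 2016).

Under this coupling, the law of the Gaussian vector given $x$ is $\nu_x=p(x\mid\cdot)\,\gamma/\mu_x$. Since $\varphi$ is smooth and convex, (F2) provides a map $B_x$ from $\gamma$ to $\nu_x$. We write

$$d_x(z)=z-B_x(z),\qquad W_x^2=\mathbb E\|d_x(Z)\|^2 .$$

Now let $\eta(y)$ be the mean of the probability density proportional to

$$g\mapsto\exp\Big(\tfrac23\langle y,g\rangle-\tfrac23\|g\|^2-\varphi(g)\Big), \tag{3.2}$$

and define our estimator by $P_\mu(y)=y-2\eta(y)$.

**Lemma 1.** *We have $P_\mu\in\mathcal P$, and $R(P_\mu,x)\le\frac{49}{4}W_x^2$ for every $x\in S$.*

*Proof.* See Appendix A. ∎

### 3.2. A Packing Condition for Pseudo-Contractive Estimators

Fix a pseudo-contractive $T$, and let $S_T=\{x\in S:R(T,x)<\infty\}$, which we assume is nonempty. We first smooth $T$ with half of the noise variance. For $x\in S_T$, set

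$$\bar T(y)=\mathbb E\,T\Big(y+\frac{Z'}{\sqrt2}\Big),\qquad e_x(z)=\sqrt2\,\Big(\bar T\Big(x+\frac z{\sqrt2}\Big)-x\Big),\qquad v_x(z)=z-e_x(z).$$

Thus $e_x$ is a rescaled error and $v_x$ is a rescaled residual.

**Lemma 2.** *The maps $e_x$ are smooth. For all $x,x'\in S_T$ and $z,z'\in\mathbb R^n$,*

$$\mathbb E\|e_x(Z)\|^2+\mathbb E\|De_x(Z)\|_F^2\le2R(T,x), \tag{3.3}$$

$$\Big\langle v_x(z)-v_{x'}(z'),\ x-x'+\frac{z-z'}{\sqrt2}\Big\rangle\ge0. \tag{3.4}$$

*Proof.* The density of $N(y,I/2)$ and each of its derivatives in $y$ are bounded by a multiple of the density of $N(x,I)$, locally uniformly in $y$. Hence $\bar T$ is smooth, with $D\bar T(y)=\sqrt2\,\mathbb E[T(y+Z'/\sqrt2)Z'^{\top}]$. Bessel's inequality gives

$$\|D\bar T(y)\|_F^2\le2\,\mathbb E\|T(y+Z'/\sqrt2)-\bar T(y)\|^2 .$$

Put $y=x+Z/\sqrt2$, so that $De_x(Z)=D\bar T(y)$. The bias–variance decomposition given $Z$ yields (3.3).

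The map $I-\bar T$ is an average of translates of $I-T$, so it is monotone. Since $v_x(z)=\sqrt2\,(I-\bar T)(x+z/\sqrt2)$, we obtain (3.4). ∎

Next we average the transport map with the residual:

$$\Phi_x(z)=\frac{B_x(z)+v_x(z)}2=z-\frac{d_x(z)+e_x(z)}2 .$$

Taking $x'=x$ in (3.4) shows that $v_x$ is monotone. Therefore $D\Phi_x$ has a positive definite symmetric part, and $\Phi_x$ is a diffeomorphism onto an open set. We attach to $z$ the weight

$$a_x(z)=p\big(x\mid B_x(z)\big)\,e^{-\alpha\|d_x(z)\|^2},\qquad\alpha=\frac1{3\sqrt2}.$$

The next lemma is the main step. It states that the weights sent to any one point add up to at most one.

**Lemma 3.** *Let $S'\subseteq S_T$ and $w\in\mathbb R^n$. If $\Phi_x(z_x)=w$ for every $x\in S'$, then $\sum_{x\in S'}a_x(z_x)\le1$.*

*Proof.* Write $g_x,d_x,e_x,v_x,a_x$ for the values of $B_x,d_x,e_x,v_x,a_x$ at $z_x$. The hypothesis gives

$$g_x+v_x=2w,\qquad z_x=w+\frac{d_x+e_x}2,\qquad v_x=w+\frac{d_x-e_x}2 .$$

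For $x,x'\in S'$, these identities and (3.4) imply

$$\begin{aligned}\langle x-x',g_x-g_{x'}\rangle&=-\langle x-x',v_x-v_{x'}\rangle\le\frac{\langle v_x-v_{x'},z_x-z_{x'}\rangle}{\sqrt2}\\&=\frac{\|d_x-d_{x'}\|^2-\|e_x-e_{x'}\|^2}{4\sqrt2}\le\frac{\|d_x\|^2+\|d_{x'}\|^2}{2\sqrt2}.\end{aligned}$$

By (3.1), the offsets and normalizers cancel in the ratio

$$\frac{p(x\mid g_x)\,p(x'\mid g_{x'})}{p(x'\mid g_x)\,p(x\mid g_{x'})}=e^{\frac23\langle x-x',\,g_x-g_{x'}\rangle}\le e^{\alpha\|d_x\|^2+\alpha\|d_{x'}\|^2}.$$

Hence $a_xa_{x'}\le p(x'\mid g_x)\,p(x\mid g_{x'})$, including when $x=x'$. It follows that

$$a_xa_{x'}\le\sqrt{a_x\,p(x'\mid g_x)\cdot a_{x'}\,p(x\mid g_{x'})}\le\tfrac12\,a_x\,p(x'\mid g_x)+\tfrac12\,a_{x'}\,p(x\mid g_{x'}).$$

We sum over $x,x'\in S'$. Since $p(\cdot\mid g)$ is a probability vector for every $g$, we get $(\sum_xa_x)^2\le\sum_xa_x$. ∎

Integrating Lemma 3 over $w$ gives an analogue of Kraft's inequality, which no longer mentions the maps $\Phi_x$.

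**Theorem 1.** *For every finite prior $\mu$ and every pseudo-contractive $T$,*

$$\sum_{x\in S}\mu_x\exp\Big(\tfrac19W_x^2-\tfrac32R(T,x)\Big)\le1. \tag{3.5}$$

*Proof.* See Appendix B. ∎

### 3.3. Oracle Inequalities

Let $(T_j)$ be a finite or countable family of pseudo-contractive estimators. From now on, the weights satisfy $\pi_j>0$ and $\sum_j\pi_j\le1$. Put

$$k(x)=\inf_j\Big\{\tfrac32R(T_j,x)+\log\frac1{\pi_j}\Big\}.$$

The costs $W_x$ do not depend on $j$. Multiplying (3.5) for $T_j$ by $\pi_j$ and summing over $j$ therefore gives $\sum_x\mu_x\exp(W_x^2/9-k(x))\le1$. By Jensen's inequality, $\sum_x\mu_xW_x^2\le9\sum_x\mu_xk(x)$. We combine this with Lemma 1, noting that $\frac{49}4\cdot9<111$ and $\frac{49}4\cdot9\cdot\frac32<166$. This proves the following.

**Theorem 2.** *For every finite prior $\mu$ and every such family,*

$$\sum_{x}\mu_xR(P_\mu,x)\le\sum_x\mu_x\inf_j\Big\{166\,R(T_j,x)+111\log\frac1{\pi_j}\Big\}.$$

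Risk is a convex function of the estimator, and $\mathcal P$ is a convex set. An average bound for every prior therefore gives one penalty that works at every signal.

**Theorem 3.** *For every $\sigma>0$ and every finite or countable family of pseudo-contractive estimators with weights $\pi_j$, there is a proper closed convex $f$ satisfying (1.2).*

*Proof.* See Appendix C. ∎

We give three examples.

- **Implicit regularization.** A composition of proximal steps is nonexpansive. So is the gradient flow of a finite convex function, started at $y$ and stopped at a fixed time. Each is matched by an explicit convex penalty up to the factor 166.
- **Tuning.** Given a convex penalty $\Omega$, take $T_j=\operatorname{prox}_{2^j\Omega}$ and $\pi_j=(|j|+3)^{-2}$ for $j\in\mathbb Z$. One convex penalty then competes with every $T_j$, at the additive cost $222\,\sigma^2\log(|j|+3)$.
- **A universal penalty.** Encode all nonexpansive ReLU networks on $\mathbb R^n$ with rational weights by a prefix code. One convex penalty competes with all of them, at the additive cost $77\sigma^2$ per bit.

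**Remark.** Lemma 1 and Theorem 1 also identify the best average risk up to constants. Whether we minimize $\sum_x\mu_xR(T,x)$ over $\mathcal P$, over nonexpansive maps, or over pseudo-contractive maps, the infimum lies between $\frac2{27}\sum_x\mu_xW_x^2$ and $\frac{49}4\sum_x\mu_xW_x^2$.

#### 3.3.1. Regression and Compressed Sensing

A set-valued operator $M$ is *monotone* if $\langle v-v',x-x'\rangle\ge0$ whenever $v\in M(x)$ and $v'\in M(x')$. Subdifferentials of convex functions are a special case. Consider $y=A\beta+\sigma Z$ with an arbitrary design matrix $A$. Suppose that $\hat\beta_j=\hat\beta_j(y)$ satisfies $A^\top(y-A\hat\beta_j)\in M_j(\hat\beta_j)$ for every $y$, where each $M_j$ is monotone.

**Corollary 1.** *There is a proper closed convex $\Omega$ such that the minimizers $\hat\beta$ of $u\mapsto\frac12\|y-Au\|^2+\Omega(u)$ satisfy, for all $\beta$,*

$$\mathbb E\|A(\hat\beta-\beta)\|^2\le\inf_j\Big\{166\,\mathbb E\|A(\hat\beta_j-\beta)\|^2+111\,\sigma^2\log\frac1{\pi_j}\Big\}.$$

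*Proof.* For $\Delta=A\hat\beta_j(y)-A\hat\beta_j(y')$, monotonicity gives $\|\Delta\|^2\le\langle y-y',\Delta\rangle$. So the fitted value is a nonexpansive function of the projection of $y$ onto the range of $A$. We apply Theorem 3 in that range and set $\Omega(u)=f(Au)$. ∎

In Corollary 1 the penalty depends on $A$ and $\sigma$. For Gaussian measurements, both dependences can be removed. Define the Gaussian distance

$$\delta(M,x)=\mathbb E\operatorname{dist}^2(Z,M(x)),$$

which is infinite if $M(x)$ is empty. For $M=\partial f$, this is the standard bound on the number of measurements needed for recovery (Chandrasekaran et al., 2012). It is also the largest normalized denoising risk over all noise levels (Oymak and Hassibi, 2016). Letting $\sigma\to0$ in Theorem 3 gives the following.

**Theorem 4.** *For any finite or countable family of monotone operators $M_j$ with weights $\pi_j$, there is a proper closed convex $f$ such that*

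$$\delta(\partial f,x)\le\bar\delta(x):=\inf_j\Big\{166\,\delta(M_j,x)+111\log\frac1{\pi_j}\Big\}\quad\text{for all }x.$$

*Moreover, fix $x$ and $s>0$, and let $A\in\mathbb R^{m\times n}$ have independent $N(0,1)$ entries with $m>1+(\bar\delta(x)^{1/2}+s)^2$. With probability at least $1-e^{-s^2/2}$, the signal $x$ is the unique minimizer of $f(u)$ subject to $Au=Ax$.*

*Proof.* See Appendix D. ∎

## 4. Sharpness

We now examine the hypothesis and the constant in Theorem 3, again with $\sigma=1$. Both propositions below are proved in Appendix E.

### 4.1. Larger Lipschitz Constants

**Proposition 1.** *For every $a>0$, every pseudo-contractive $T$ satisfies $\sup_{x\in a\mathbb Z^n}R(T,x)\ge n$. On the other hand, for every $L>1$ and $\epsilon>0$, there are $a>0$ and an $L$-Lipschitz estimator with risk at most $\epsilon$ on $a\mathbb Z^n$.*

Thus Theorem 3 fails for every Lipschitz constant above one, whatever constant replaces 166.

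### 4.2. Smaller Leading Constants

**Proposition 2.** *Let $\mathbb R^n$ be the orthogonal sum of subspaces $V_1,\dots,V_J$ of dimension $r$. Every pseudo-contractive $T$ satisfies $\sup_{x\in\bigcup_iV_i}R(T,x)\ge(2-1/J)\,r$.*

The projection onto $V_i$ has risk $r$ on $V_i$. Take $\pi_i=1/J$, and let $r\to\infty$ and then $J\to\infty$. It follows that the leading constant in (1.2) must be at least two, whatever constant multiplies the logarithm. The same factor is known for block soft thresholding (Donoho et al., 2013).

## 5. Conclusion

We showed that convex penalties, nonexpansive estimators and pseudo-contractive estimators attain the same Gaussian risks up to a universal constant. We also showed that selection among such estimators can be absorbed into a single convex penalty at logarithmic cost. Symmetry of the Jacobian therefore costs at most a constant factor, while the restriction to Lipschitz constant one can cost an unbounded factor.

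We have not optimized the constants, and we do not know whether a single nonlinear estimator can always be matched with constant one. The estimator $P_\mu$ is explicit, but the penalty in Theorem 3 comes from compactness. Efficient constructions and non-Gaussian noise are left for future work.

## Appendix A. Proof of Lemma 1

Let $\Lambda(y)$ be the logarithm of the integral of (3.2), and let $\Sigma_y$ be the covariance of the normalized density. Then $P_\mu=\nabla(\frac12\|\cdot\|^2-3\Lambda)$ and $DP_\mu(y)=I-\frac43\Sigma_y$. By (F3), $0\preceq\Sigma_y\preceq\frac34I$. Hence $P_\mu\in\mathcal P$ by (F1). Chewi and Pooladian (2023) use (F3) similarly to bound Hessians of entropic potentials.

The risk bound is a form of the regularizing property of the Ornstein–Uhlenbeck flow (Bobkov et al., 2001; Otto and Villani, 2001). We give a direct argument. Fix $x$, and let $\xi_1,\xi_2$ be standard Gaussian vectors, independent of each other and of $Z$. Set

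$$G=B_x(Z),\qquad G_1=\frac{G+\xi_1}{\sqrt2},\qquad U=\frac{G_1+\xi_2}{\sqrt2},\qquad H=\frac{G_1-\xi_2}{\sqrt2}.$$

Then $U=G/2+\zeta$, where $\zeta=\xi_1/2+\xi_2/\sqrt2\sim N(0,\frac34I)$. The conditional density of $G$ given $U=u$ is proportional to

$$\exp\Big(\tfrac23\langle x,g\rangle-\varphi(g)-\tfrac12\|g\|^2-\tfrac23\|u-g/2\|^2\Big).$$

Up to normalization, this is (3.2) at $y=x+u$. So the error $h(u)=P_\mu(x+u)-x$ satisfies $h(U)=\mathbb E[U-2G\mid U]$.

We have $H=G+\xi_1-U$ and $\mathbb E[\xi_1\mid G,U]=\frac23\zeta$. Therefore $\mathbb E[H\mid G,U]=(2G-U)/3$, and

$$h(U)=-3\,\mathbb E[H\mid U]. \tag{A.1}$$

Write $\mathrm{KL}$ for relative entropy, identifying random vectors with their laws. Then

$$\tfrac12\mathbb E\big\|\mathbb E[H\mid U]\big\|^2\le\mathrm{KL}\big((U,H)\,\|\,\gamma\otimes\gamma\big)=\mathrm{KL}(G_1\,\|\,\gamma)\le\tfrac12W_x^2. \tag{A.2}$$

The first inequality uses the chain rule and the fact that $\mathrm{KL}(\nu\|\gamma)$ is at least half the squared norm of the mean of $\nu$. The equality holds because $(U,H)$ is an orthogonal transformation of $(G_1,\xi_2)$. The last inequality is joint convexity of $\mathrm{KL}$, applied to the mixtures of $N(G/\sqrt2,I/2)$ and $N(Z/\sqrt2,I/2)$.

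By (A.1) and (A.2), $\mathbb E\|h(U)\|^2\le9W_x^2$. Finally, $U^\circ=Z/2+\zeta$ is standard Gaussian, $\mathbb E\|U-U^\circ\|^2=W_x^2/4$, and $h$ is 1-Lipschitz. Hence

$$R(P_\mu,x)^{1/2}=\big(\mathbb E\|h(U^\circ)\|^2\big)^{1/2}\le3W_x+\tfrac12W_x.\qquad∎$$

## Appendix B. Proof of Theorem 1

The change of variables below follows the transport proofs of Brunn–Minkowski and Gaussian inequalities (McCann, 1997; Cordero-Erausquin, 2002). Concavity of $\log\det$ is not enough here, because the Jacobian of the residual may be singular or nearly so. We use the following substitute.

**Lemma 4.** *Let $C$ be symmetric positive definite, and let $F$ be a matrix whose symmetric part is positive semidefinite. Then*

$$\log\det\frac{C+F}2-\log\det C\ge\tfrac12\operatorname{tr}(F-C)-(\log2)\,\|I-F\|_F^2 .$$

*Proof.* Let $Q$ be the symmetric part of $F$. Adding a skew-symmetric matrix to a positive definite one cannot decrease its determinant, since $\det(I+K)\ge1$ for skew-symmetric $K$. Also $\operatorname{tr}F=\operatorname{tr}Q$ and $\|I-Q\|_F\le\|I-F\|_F$. So we may assume $F=Q$.

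For $0\le t\le\frac12$, put $C_t=(1-t)C+tQ$ and $\psi(t)=\operatorname{tr}C_t-\log\det C_t$. Since $(1-t)(Q-C)=Q-C_t$,

$$\begin{aligned}(1-t)\psi'(t)&=\operatorname{tr}Q+n-\operatorname{tr}C_t-\operatorname{tr}(C_t^{-1}Q)\\&=\|I-Q^{1/2}\|_F^2-\|C_t^{1/2}-C_t^{-1/2}Q^{1/2}\|_F^2\le\|I-Q\|_F^2 .\end{aligned}$$

The last step uses $|1-\sqrt q|\le|1-q|$ for $q\ge0$. Integrating gives $\psi(\frac12)-\psi(0)\le(\log2)\|I-Q\|_F^2$, which is the claim. ∎

We now prove the theorem. Points outside $S_T$ contribute zero to (3.5). By Lemma 3, for every $w$,

$$\sum_{x\in S_T:\ w\in\Phi_x(\mathbb R^n)}a_x\big(\Phi_x^{-1}(w)\big)\le1 .$$

We integrate against $\gamma(w)\,dw$ and substitute $w=\Phi_x(z)$ in each term:

$$\sum_{x\in S_T}\int a_x(z)\,\gamma(\Phi_x(z))\det D\Phi_x(z)\,dz\le1 .$$

By (F2), $p(x\mid B_x(z))\,\gamma(B_x(z))\det DB_x(z)=\mu_x\gamma(z)$. The inequality therefore reads

$$\sum_{x\in S_T}\mu_x\,\mathbb E\,e^{\ell_x(Z)}\le1,\qquad\ell_x=-\alpha\|d_x\|^2+\frac{\|B_x\|^2-\|\Phi_x\|^2}2+\log\frac{\det D\Phi_x}{\det DB_x}. \tag{B.1}$$

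We drop the subscript $x$. Expanding $B=z-d$ and $\Phi=z-(d+e)/2$ gives

$$\frac{\|B\|^2-\|\Phi\|^2}2=\tfrac12\langle z,e-d\rangle+\tfrac12\|d\|^2-\tfrac18\|d+e\|^2 .$$

Lemma 4, with $C=DB=I-Dd$ and $F=Dv=I-De$, gives

$$\log\frac{\det D\Phi}{\det DB}\ge-\tfrac12\operatorname{div}(e-d)-(\log2)\|De\|_F^2 .$$

We use $\|d+e\|^2\le\frac65\|d\|^2+6\|e\|^2$, together with $\log2<\frac34$ and $\frac12-\frac3{20}-\alpha>\frac19$. This yields

$$\ell\ge\tfrac12\big[\langle z,e-d\rangle-\operatorname{div}(e-d)\big]+\tfrac19\|d\|^2-\tfrac34\big(\|e\|^2+\|De\|_F^2\big). \tag{B.2}$$

The map $d$ is Lipschitz and $e$ satisfies (3.3). Hence the right side of (B.2) is integrable, and the bracket has mean zero by (F4). By (3.3), the mean of the right side is at least $\frac19W_x^2-\frac32R(T,x)$. Jensen's inequality then gives

$$\mathbb E\,e^{\ell_x(Z)}\ge\exp\Big(\tfrac19W_x^2-\tfrac32R(T,x)\Big),$$

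and (3.5) follows from (B.1). ∎

## Appendix C. Proof of Theorem 3

Replacing $T_j$ by $T_j(\sigma\,\cdot)/\sigma$, we may assume $\sigma=1$. Let $b(x)$ be the right side of (1.2). If $b\equiv\infty$, there is nothing to prove.

For $t<\infty$, let $\mathcal K(x,t)=\{P\in\mathcal P:R(P,x)\le t\}$. Its members are 1-Lipschitz and satisfy $\|P(x)-x\|\le\sqrt t+\sqrt n$. By the Arzelà–Ascoli theorem, (F1) and Fatou's lemma, $\mathcal K(x,t)$ is compact under locally uniform convergence.

Let $S$ be a finite nonempty set on which $b$ is finite, and put

$$\mathcal R=\{t\in\mathbb R^S:\text{ some }P\in\mathcal P\text{ has }R(P,x)\le t_x\text{ for all }x\in S\}.$$

This set is nonempty and convex, and it is closed by the compactness above. Suppose that $b|_S\notin\mathcal R$. Strict separation gives $\mu\ne0$ with

$$\sum_x\mu_xb(x)<\inf_{t\in\mathcal R}\sum_x\mu_xt_x .$$

Since $\mathcal R$ is closed under increasing any coordinate, $\mu\ge0$. After normalizing $\mu$ and restricting it to its support, this contradicts Theorem 2.

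So the compact sets $\mathcal K(x,b(x))$ with $b(x)<\infty$ have the finite intersection property. Any map in their intersection is the required $\operatorname{prox}_f$. ∎

## Appendix D. Proof of Theorem 4

Enlarging $M_j$ can only decrease $\delta(M_j,x)$, so we may assume that $M_j$ is maximal monotone. Its resolvent $T_{j,\sigma}=(I+\sigma M_j)^{-1}$ is then everywhere defined and nonexpansive (Minty, 1962). It sends $x+\sigma v$ to $x$ for every $v\in M_j(x)$. Hence $R_\sigma(T_{j,\sigma},x)\le\sigma^2\delta(M_j,x)$.

By Theorem 3, there are convex functions $f_\sigma$ such that the normalized errors

$$E_{\sigma,x}(z)=\frac{\operatorname{prox}_{\sigma f_\sigma}(x+\sigma z)-x}{\sigma}$$

satisfy $\mathbb E\|E_{\sigma,x}(Z)\|^2\le\bar\delta(x)$ for all $x$. Let $\Gamma_\sigma$ be the graph of $\partial f_\sigma$. The optimality condition of (1.1) gives

$$\big(x+\sigma E_{\sigma,x}(z),\ z-E_{\sigma,x}(z)\big)\in\Gamma_\sigma .$$

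Along some sequence $\sigma_i\to0$, the sets $\Gamma_{\sigma_i}$ converge in the Painlevé–Kuratowski sense to a possibly empty set $\Gamma$ (Rockafellar and Wets, 1998, Theorem 4.18). This means that every point of $\Gamma$ is a limit of points of $\Gamma_{\sigma_i}$, and that $\Gamma$ contains all cluster points of such sequences. The first property shows that $\Gamma$ is cyclically monotone. It is therefore contained in the graph of $\partial f$ for some proper closed convex $f$ (Rockafellar, 1970, Theorem 24.8).

Fix $x$ and $z$. If $\liminf_i\|E_{\sigma_i,x}(z)\|$ is finite, a subsequence attaining it converges to some $E$. Then $(x,z-E)\in\Gamma$. Thus in all cases

$$\operatorname{dist}(z,\partial f(x))\le\liminf_i\|E_{\sigma_i,x}(z)\|,$$

and Fatou's lemma gives $\delta(\partial f,x)\le\bar\delta(x)$.

For recovery, let $K=\{u:\langle v,u\rangle\le0\text{ for all }v\in\partial f(x)\}$. This cone contains every $u$ with $f(x+u)\le f(x)$, and we may assume $K\ne\{0\}$. Each unit vector $u\in K$ satisfies $\langle Z,u\rangle\le\operatorname{dist}(Z,\partial f(x))$. Hence

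$$\omega:=\mathbb E\sup_{u\in K,\ \|u\|=1}\langle Z,u\rangle\le\bar\delta(x)^{1/2}.$$

Gordon's theorem (see Tropp, 2015, Proposition 3.3) states that $\inf_{u\in K,\|u\|=1}\|Au\|\ge\sqrt{m-1}-\omega-s$ with probability at least $1-e^{-s^2/2}$. This lower bound is positive. On that event $K\cap\ker A=\{0\}$, so $x$ is the unique minimizer. ∎

## Appendix E. Proofs of Propositions 1 and 2

In both lower bounds, let $\rho$ be the supremum of the risk over the signal set, and assume $\rho<\infty$. The residual $N=I-T$ is monotone. On the signal set it satisfies $\mathbb E\|N(x+Z)\|^2\le(\sqrt n+\sqrt\rho)^2$.

*Proof of Proposition 1.* Let $X$ be uniform on the lattice points of $[-t,t]^n$ and independent of $Z,Z'$. Let $q$ be a lattice point nearest to $sZ$. By monotonicity,

$$\langle N(X+q+Z')-N(X+Z),\ q+Z'-Z\rangle\ge0 .$$

Both residuals, and the difference between $q+Z'-Z$ and $sZ$, are bounded in $L^2$ uniformly in $s$ and $t$. Put $\bar N(x)=\mathbb EN(x+Z')$, which is bounded on the lattice. We take expectations, divide by $s$, and use $\mathbb E\langle\bar N(X),Z\rangle=0$:

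$$\mathbb E\langle N(X+Z),Z\rangle\le\mathbb E\langle\bar N(X+q)-\bar N(X),Z\rangle+O(1/s).$$

Given $Z$, the total variation distance between $X+q$ and $X$ tends to zero as $t\to\infty$. For fixed $s$, the first term on the right therefore tends to zero by dominated convergence. Since

$$\rho\ge\mathbb E\|Z-N(X+Z)\|^2\ge n-2\,\mathbb E\langle N(X+Z),Z\rangle,$$

letting $t\to\infty$ and then $s\to\infty$ gives $\rho\ge n$.

For the second claim, put $\theta=(1-1/L)/2$. Define $h(u)=ai$ when $|u-ai|\le\theta a$ for some $i\in\mathbb Z$, and interpolate linearly in between, where the slope is $L$. Applying $h$ to each coordinate gives an $L$-Lipschitz estimator. Its risk on the lattice is at most $nL^2\,\mathbb E[\xi^2\mathbf 1\{|\xi|>\theta a\}]$ with $\xi\sim N(0,1)$. This tends to zero as $a\to\infty$. ∎

*Proof of Proposition 2.* Write $Z_i,Z_i'$ for the projections of $Z,Z'$ onto $V_i$. For $s>0$, let $E_i=T(sZ_i'+Z)-sZ_i'$. Then $\mathbb E\|E_i\|^2\le\rho$ and $N(sZ_i'+Z)=Z-E_i$.

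For $i\ne l$, we apply monotonicity at $sZ_i'+Z$ and $sZ_l+Z'$. We take expectations, divide by $s$, and use the exchangeability of $Z$ and $Z'$. This gives

$$\mathbb E\langle E_i,Z_l-Z_i'\rangle+\mathbb E\langle E_l,Z_i-Z_l'\rangle\ge2r-O(1/s). \tag{E.1}$$

Next, $Z-E_i$ is a function of $Y=sZ_i'+Z$, and $\mathbb E[Z_i\mid Y]=(sZ_i'+Z_i)/(1+s^2)$ has $L^2$ norm $O(1/s)$. Hence

$$\mathbb E\langle E_i,Z_i\rangle\ge r-O(1/s). \tag{E.2}$$

Put $U_i=JZ_i+\sum_{l\ne i}(Z_l-Z_i')$, so that $\mathbb E\|U_i\|^2=J(2J-1)r$. By (E.1), (E.2) and the Cauchy–Schwarz inequality,

$$J(2J-1)r-O(1/s)\le\sum_i\mathbb E\langle E_i,U_i\rangle\le J\sqrt{\rho\,J(2J-1)r}.$$

Letting $s\to\infty$ gives $\rho\ge(2-1/J)r$. ∎
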